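# How Much Coherent Control Is Needed to Reach All States with One Qudit Damped at Zero Temperature?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ qudits with $n$ levels each, $N=n^m$, one of which has a switchable spin-ladder coupling to a bath of temperature zero. Under full unitary control, every state of this register can be approximated from every other. We ask how much of that control is needed.

We show that the Lie algebra of the Hamiltonians must be $\mathfrak{su}(N)$, $\mathfrak{sp}(N/2)$ or $\mathfrak{so}(N)$, with $\mathfrak{spin}(7)$ on three qubits as the only possible exception. If the algebra contains the $z$-rotations of the damped qudit, we give an exact criterion: for $n\ge3$ only $\mathfrak{su}(N)$ suffices, while for qubits an explicit class of copies of $\mathfrak{sp}(N/2)$ does too. Without that hypothesis, a suitable copy of $\mathfrak{so}(2^m)$ suffices for any $m\ge2$ qubits. In the toy model of a single qudit, a permutation group suffices if and only if it is set-transitive.

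## I. INTRODUCTION

Switchable dissipation can change the spectrum of a quantum state, which no Hamiltonian can do. It is less clear whether it can also take over part of the work of the Hamiltonians.

Bergholm, Wilhelm and Schulte-Herbrüggen [2] showed that amplitude damping of one qubit makes all states of a qubit register approximately reachable. Dirr, vom Ende and Schulte-Herbrüggen [1] extended this to qudits by means of a toy model, in which relaxation alternates with permutations of the populations. Both results assume full unitary control, as does the later theory for general dissipators [3].

Here we keep the dissipator of [1] and ask *which groups of coherent controls still give all states*. The answer is governed by how the group moves subspaces relative to the invariant subspaces of the Lindblad operator. It differs between qubits and larger qudits.

## II. SPECIFICATION OF THE MODELS

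Let $n\ge2$, $m\ge1$, $r=n^{m-1}$, $N=rn$, and write $\mathbb C^N=E\otimes\mathbb C^n$ with $E=\mathbb C^r$. As in [1], put
$$
V=I_r\otimes\sum_{j=1}^{n-1}\sqrt{j(n-j)}\,e_je_{j+1}^T,\qquad
\Gamma(\rho)=\Gamma_V(\rho)=\tfrac12(V^\dagger V\rho+\rho V^\dagger V)-V\rho V^\dagger .
$$
Thus $\ker V=E\otimes e_1$. The quantum system $\Sigma$ is
$$
\dot\rho=-\mathrm i\Big[H_0+\sum_ju_j(t)H_j,\rho\Big]-\gamma(t)\Gamma(\rho),
$$
with traceless Hermitian $H_j$ and piecewise constant controls $u_j(t)\in\mathbb R$ and $\gamma(t)\in\{0,1\}$. Its *system algebra* is $\mathfrak k=\langle \mathrm iH_0,\mathrm iH_1,\dots\rangle_{\rm Lie}$. Let $\mathbf K\subseteq SU(N)$ be the closure of the group generated by $\exp\mathfrak k$.

On diagonal matrices, $\Gamma$ acts as a matrix $B_0\in\mathbb R^{N\times N}$. For a group $G$ of permutation matrices, the *toy model* $\Lambda_G$ is the action on the simplex $\Delta^{N-1}$ of the semigroup generated by $G$ and $(e^{-tB_0})_{t\ge0}$. The model of [1] is the case $G=S_N$.

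We call $\Sigma$ *universal* if the reachable set of every initial state is dense in the set of all density matrices on $\mathbb C^N$. We call $\Lambda_G$ universal if the same holds on $\Delta^{N-1}$.

One of our results uses the following hypothesis. It holds, for instance, when the level spacing of the damped qudit is a control.

**Assumption Z:** $\mathrm iL_z\in\mathfrak k$, where $L_z=I_r\otimes\operatorname{diag}(\frac{n-1}2,\frac{n-3}2,\dots,-\frac{n-1}2)$.

## III. MAIN RESULTS

A permutation group is *set-transitive* if it is transitive on the subsets of each fixed size.

**Theorem 1.** *Let $m=1$. Then $\Lambda_G$ is universal if and only if $G$ is set-transitive.*

By Beaumont and Peterson [8], the set-transitive groups are $S_n$, $A_n$ for $n\ge3$, and four exceptions: $AGL(1,5)$ for $n=5$, $PGL(2,5)$ for $n=6$, and $PSL(2,8)$ and $P\Gamma L(2,8)$ for $n=9$. For spin $4$, therefore, a group with $504$ of the $362880$ permutations is enough.

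The next result needs no hypothesis on the Hamiltonians.

**Theorem 2.** *If $\Sigma$ is universal, then $\mathfrak k$ is unitarily conjugate to $\mathfrak{su}(N)$, $\mathfrak{sp}(N/2)$ or $\mathfrak{so}(N)$, or else $(n,m)=(2,3)$ and $\mathfrak k$ is conjugate to $\mathfrak{spin}(7)\subset\mathfrak{so}(8)$. For $m=1$, only $\mathfrak{su}(n)$ is possible.*

Each copy of $\mathfrak{sp}(N/2)$ consists of the skew-Hermitian matrices commuting with an antiunitary $J$ such that $J^2=-I$. We denote it by $\mathfrak{sp}_J$.

**Theorem 3.** *Under Assumption Z, $\Sigma$ is universal if and only if*

1. *$\mathfrak k=\mathfrak{su}(N)$, or*
2. *$n=2$, $\mathfrak k=\mathfrak{sp}_J$, and $J(w\otimes\mathbb C^2)=w\otimes\mathbb C^2$ for some $w\in E\setminus\{0\}$.*

Assumption Z cannot be omitted here.

**Theorem 4.** *For $n=2$ and every $m\ge2$, there is a unitary conjugate of $\mathfrak{so}(N)$ such that every $\Sigma$ with this system algebra is universal.*

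Without noise, these last systems cannot even connect all pure states. Indeed, a subalgebra of $\mathfrak{su}(N)$ gives pure-state controllability exactly when it is $\mathfrak{su}(N)$ or a copy of $\mathfrak{sp}(N/2)$ [7].

**Corollary 1.** *Let $n=2$ and $m\ge2$.*

1. *If $I_r\otimes\mathfrak{su}(2)\subseteq\mathfrak k$, then $\Sigma$ is universal if and only if its noise-free part is pure-state controllable.*
2. *If $m\neq3$, the least dimension of $\mathfrak k$ among all universal systems is $N(N-1)/2$.*

Other authors have used noise to compensate for missing controls. Strong dissipation can produce full control on a decoherence-free subspace [4]. With an environment that is repeatedly prepared and discarded, groups of polynomial dimension, and even a single Hamiltonian, suffice to prepare all states of the remaining system [5]. Theorem 2 shows that in our model, where the target includes the damped qudit, a group of exponentially large dimension is unavoidable. A related distinction between qubits and qudits occurs for closed systems steered through a fully controlled subsystem [6].

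## IV. RELATION OF REACHABLE SETS TO INVARIANT SUBSPACES

Following [3], call a subspace $S$ *lazy* if $VS\subseteq S$. As observed there, these are the supports which a state does not leave to first order in time. We turn this observation into an obstruction to approximate reachability.

**Lemma 1.** *If $\Sigma$ is universal, every subspace of $\mathbb C^N$ is mapped onto a lazy one by an element of $\mathbf K$. If $\Lambda_G$ is universal, every coordinate subspace is mapped onto a lazy one by an element of $G$.*

*Proof.* Write $G$ for the group in both cases. Suppose $S$ violates the claim, so that $0\ne S\neq\mathbb C^N$. Let $\rho_*$ be the normalised projector onto $S$, and let $Q$ be the projector onto $S^\perp$. For $W=gVg^\dagger$ with $g\in G$, we have
$$
-\operatorname{tr}\big(Q\,\Gamma_W(\rho_*)\big)=\operatorname{tr}(QW\rho_*W^\dagger)\ge\delta>0 ,
$$
where $\delta$ is independent of $g$ by compactness. In trace norm, $\Gamma_W$ has norm at most $C=2\|V\|^2$.

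Take a trajectory from $I/N$ that ends within trace distance $\varepsilon$ of $\rho_*$. Conjugate the state at each time by the coherent propagator from that time to the end, and delete the intervals without noise. This gives a continuous curve $\tilde\rho$ on some interval $[0,\tau]$. It has the same endpoints and satisfies $\dot{\tilde\rho}=-\Gamma_{W(t)}(\tilde\rho)$.

In particular $\|\tilde\rho(\tau-s)-\rho_*\|_1\le\varepsilon+Cs$ for $0\le s\le\tau$. Integration gives
$$
\varepsilon\ \ge\ \operatorname{tr}\big(Q\tilde\rho(\tau)\big)-\operatorname{tr}\big(Q\tilde\rho(\tau-s)\big)\ \ge\ \delta s-C\varepsilon s-\tfrac12C^2s^2 .
$$
For $s=\min(\tau,\delta/C^2)$ this yields $\delta s/2\le\varepsilon(1+\delta/C)$. Hence $\tau\to0$ as $\varepsilon\to0$, which contradicts $0<\|I/N-\rho_*\|_1\le\varepsilon+C\tau$. ∎

For the converse direction, let $R$ be the closure of a reachable set of $\Sigma$. The closure of the semigroup of noise-free propagators is a closed subsemigroup of a compact group. It is therefore a group, and equals $\mathbf K$. So $R$ is invariant under conjugation by $\mathbf K$. By the Lie–Trotter formula
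$$
e^{-t\Gamma}=\lim_{\nu\to\infty}\big(e^{(t/\nu)\,\mathrm i\operatorname{ad}H_0}\,e^{-(t/\nu)(\mathrm i\operatorname{ad}H_0+\Gamma)}\big)^\nu ,
$$
$R$ is also invariant under $e^{-t\Gamma}$ for $t\ge0$.

For $n=2$, the operator $\Pi=V^\dagger V$ projects onto $E\otimes e_2$, and for all real $t$
$$
e^{-t\Gamma}\rho=e^{-t\Pi/2}\big(\rho+(1-e^{-t})V\rho V^\dagger\big)e^{-t\Pi/2}. \tag{1}
$$
Letting $t\to\infty$ shows that $R$ is invariant under the reset of the damped qubit,
$$
\Phi(\rho)=(I-\Pi)\rho(I-\Pi)+V\rho V^\dagger .
$$

The next lemma carries the backward evolution of [1, Lemma 3] from faces of the simplex to arbitrary supports.

**Lemma 2.** *Let $n=2$. Suppose that $\mathbf K$ maps every subspace of dimension at least two onto a lazy subspace not contained in $\ker V$. If $R$ contains all pure states, then it contains all states.*

*Proof.* We use induction on the rank. Let $\rho$ have rank at least two. After conjugation by $\mathbf K$, its support $S$ is lazy and not contained in $\ker V$. Then $V\rho V^\dagger$ is nonzero, positive semidefinite and supported in $S$.

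There is thus a largest $s>0$ with $\rho-sV\rho V^\dagger\ge0$, and this matrix has smaller rank than $\rho$. Put $t=\log(1+s)$. By (1), $e^{t\Gamma}\rho$ is a state of smaller rank, so it lies in $R$. Hence $\rho\in R$. ∎

## V. GROUP ORBITS OF SUBSPACES

Let $Y_k$ be the Grassmannian of $k$-dimensional subspaces of $\mathbb C^N$, and let $X_k\subseteq Y_k$ be the closed subvariety of lazy ones. Dimensions of varieties are complex, so $\dim Y_k=k(N-k)$. The first count is classical, cf. [9].

**Lemma 3.** $\dim X_k\le k(N-k)/n$.

*Proof.* Fix one of the finitely many possible Jordan forms $A$ of $V|_S$. The lazy subspaces of this type are the ranges of the injective solutions $F$ of $VF=FA$. Since $V$ has $r$ Jordan blocks of size $n$ and $A^n=0$, the solution space has dimension $rk$.

Two injective solutions have the same range exactly when they differ by an invertible matrix commuting with $A$. With $d_j=\dim\ker A^j-\dim\ker A^{j-1}$, the commutant has dimension $\sum_{j=1}^nd_j^2\ge k^2/n$. Hence $\dim X_k\le rk-k^2/n$. ∎

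We next bound the codimension of a subvariety that meets every orbit. For sets invariant under a maximal torus, the bound below is a dimension count, as in the theory of universal subspaces [10]. We remove the invariance hypothesis by the dominant-monomial argument familiar from amoebas [11, Ch. 6].

**Lemma 4.** *Let $K\subseteq SU(N)$ be compact, connected and semisimple, with $p$ positive roots. If a closed subvariety $X\subseteq Y_k$ meets every $K$-orbit, then $\dim X+p\ge\dim Y_k$.*

*Proof.* In the complexification of $K$, let $T$ be a maximal torus and let $U^\pm$ be the associated opposite unipotent groups, each of dimension $p$. The big cell $U^-TU^+$ is open, and the three factors depend continuously on their product. Choose a compact neighbourhood $\Omega$ of $I$ in $K$ inside the big cell. Cover $K$ by finitely many translates $g_i\Omega$.

Suppose $\dim X+p<\dim Y_k$. Then some homogeneous polynomial $f$ in the Plücker coordinates vanishes on $\bigcup_iU^-g_i^{-1}X$ but not on $Y_k$. On the affine cone over $Y_k$, write $f=\sum_\lambda f_\lambda$ as a sum of nonzero weight components, so that $f_\lambda(hy)=h^\lambda f_\lambda(y)$ for $h\in T$.

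Choose $\xi$ in the open positive Weyl chamber such that the real numbers $\lambda(\xi)$ are distinct, and let $\mu(\xi)$ be the largest. Fix $y$ in the cone with $f_\mu(y)\ne0$, and put $a_t=\exp(t\xi)$. For $\omega=u^-hu^+\in\Omega$, we have $a_t^{-1}u^+a_t\to I$ as $t\to\infty$, uniformly in $\omega$. Therefore
$$
e^{-t\mu(\xi)}f(hu^+a_ty)=\sum_\lambda e^{t(\lambda-\mu)(\xi)}h^\lambda f_\lambda(a_t^{-1}u^+a_ty)\longrightarrow h^\mu f_\mu(y)
$$
uniformly on $\Omega$. The limit is bounded away from zero. Fix $t$ so large that $f(hu^+a_ty)\ne0$ for all $\omega\in\Omega$.

By hypothesis, $g_i\omega a_ty$ represents a point of $X$ for some $i$ and $\omega$. Then $hu^+a_ty$ represents a point of $U^-g_i^{-1}X$, where $f$ vanishes. This is a contradiction. ∎

### Orthogonal and Symplectic Groups

Inner products are antilinear in the first argument. If $J$ is antiunitary with $J^2=\pm I$, then $\beta(x,y)=\langle Jx,y\rangle$ is a symmetric or antisymmetric bilinear form, respectively. The unitaries commuting with $J$ are those preserving $\beta$. They form a copy of $O(N)$ or $Sp(N/2)$.

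The *singular values* of a subspace are those of the matrix of $\beta$ in an orthonormal basis of it. They lie in $[0,1]$, and the value $1$ has multiplicity $\dim(S\cap JS)$. We call $S$ *isotropic* if all of them vanish. The following Witt-type fact is standard.

**Lemma 5.** *Two subspaces with the same singular values, counted with multiplicity, are related by a unitary commuting with $J$.*

*Proof.* Complex symmetric and antisymmetric matrices are determined up to unitary congruence by their singular values [12, Sec. 4.4]. So there is a unitary $\varphi:S\to S'$ preserving $\beta$. Since
$$
\|x+Jy\|^2=\|x\|^2+\|y\|^2+2\operatorname{Re}\beta(y,x),
$$
the map $x+Jy\mapsto\varphi x+J\varphi y$ is a well-defined linear isometry from $S+JS$ onto $S'+JS'$. It commutes with $J$. The orthogonal complements are $J$-invariant and of equal dimension, so the map extends to them. ∎

## VI. PROOF OF MAIN RESULTS

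### A. The Toy Model

*Proof of Theorem 1.* For $m=1$, the only lazy subspace of dimension $k$ is $\operatorname{span}(e_1,\dots,e_k)$. By Lemma 1, universality forces $G$ to be set-transitive.

The converse follows the argument of [1], and we give it for all $m$. Order the product basis so that the $n$ levels of each ladder are consecutive. A set-transitive $G\subseteq S_N$ moves any support of size $k\ge2$ to $\{1,\dots,k\}$. Complete relaxation then leaves a support of size $\lceil k/n\rceil<k$. Hence the closure of every reachable set contains a vertex, and so all vertices.

Now let the target $x$ have support $\{1,\dots,k\}$ with $k\ge2$. The curve $e^{tB_0}x$ stays in the affine hull of this face. Its entry with index $j=\min(k,n)$ equals $e^{(j-1)(n-j+1)t}x_j$, which is unbounded. So the curve meets the relative boundary of the face at a finite time, and $x$ is reachable from a point of smaller support. Induction on $k$ completes the proof. ∎

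Permutation matrices lie in $SU(N)$ up to a phase. Diagonalising the initial and target states therefore recovers [1, Cor. 1]: $\Sigma$ is universal whenever $\mathfrak k=\mathfrak{su}(N)$.

### B. The Possible System Algebras

*Proof of Theorem 2.* Let $S$ be $\mathbf K$-invariant. By Lemma 1, both $S$ and $S^\perp$ are lazy. The projector onto $S$ then commutes with $V$, $V^\dagger$ and all $H_j$, so its expectation is conserved. Universality forces $S=0$ or $S=\mathbb C^N$.

Thus $\mathfrak k$ is irreducible. Its centre consists of traceless scalars and so vanishes. Hence $\mathfrak k$ is semisimple and is the Lie algebra of $\mathbf K$. Lemmas 1, 3 and 4, with $k=\lfloor N/2\rfloor$, show that its number $p$ of positive roots satisfies
$$
p\ \ge\ \Big(1-\frac1n\Big)\Big\lfloor\frac{N^2}4\Big\rfloor\ \ge\ \frac{N^2-1}8 . \tag{2}
$$

Suppose $\mathfrak k$ is not simple. Then $\mathbb C^N\cong\mathbb C^a\otimes\mathbb C^b$ with $2\le a\le b$ and $\mathfrak k\subseteq\mathfrak{su}(a)\oplus\mathfrak{su}(b)$. The positive root vectors are strictly upper triangular in suitable bases of the two factors, so
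$$
a(a-1)+b(b-1)\ge2p\ge(a^2b^2-1)/4 .
$$
This fails for $a\ge3$, and for $a=2$ it forces $b=2$. So $\mathfrak k$ is a copy of $\mathfrak{so}(4)$.

Now let $\mathfrak k$ be simple of rank $l$. By (2), $N^2\le8p+1$. We use the standard list of small irreducible representations, which follows from Weyl's dimension formula, cf. [13].

- For $A_l$ we have $p=l(l+1)/2$, so $N\le2l+1$. Besides the defining representation and its dual, this allows only $(l,N)=(1,3)$ and $(3,6)$. Their images are $\mathfrak{so}(3)$ and $\mathfrak{so}(6)$.
- For $B_l$ ($l\ge2$), $C_l$ ($l\ge3$) and $D_l$ ($l\ge4$) we have $p\le l^2$, so $N<3l$. Besides the defining representations, this allows only the spin representations of $B_2$ and $B_3$ and the half-spin representations of $D_4$. Their images are $\mathfrak{sp}(2)$, $\mathfrak{spin}(7)$ and $\mathfrak{so}(8)$.
- For $G_2,F_4,E_6,E_7,E_8$ we have $p=6,24,36,63,120$, and the least dimensions are $7,26,27,56,248$. Only $G_2$ with $N=7$ remains.

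If $N=7$ then $n=7$, and the first inequality in (2) excludes $G_2$. For $\mathfrak{spin}(7)$ that inequality reads $9\ge16(1-1/n)$, which forces $n=2$.

Finally, let $m=1$. There is one lazy subspace of each dimension, so $\mathbf K$ is transitive on every Grassmannian. This excludes $\mathfrak{so}(n)$, which has both isotropic and $J$-invariant lines. It also excludes $\mathfrak{sp}(n/2)$ for $n\ge4$, which has both isotropic and $J$-invariant planes. Since $\mathfrak{sp}(1)=\mathfrak{su}(2)$, only $\mathfrak{su}(n)$ is left. ∎

### C. The Exact Criterion under Assumption Z

Let $n=2$, $m\ge2$ and $\mathrm iL_z\in\mathfrak{sp}_J$. Being antilinear, $J$ anticommutes with $L_z$. So it exchanges $E\otimes e_1$ and $E\otimes e_2$, and both are isotropic. Define an antiunitary $\theta$ on $E$ by
$$
J(w\otimes e_1)=\theta w\otimes e_2 .
$$
Then $W\otimes\mathbb C^2$ is $J$-invariant exactly when $\theta W=W$.

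**Lemma 6.** *Suppose $\theta$ has an invariant line. Then the group $Sp(N/2)$ defined by $J$ maps every subspace of dimension $k\ge2$ onto a lazy subspace not contained in $\ker V$.*

*Proof.* If $x$ is an eigenvector of the unitary $\theta^2$, then $\operatorname{span}(x,\theta x)$ is $\theta$-invariant. Orthogonal complements of invariant subspaces are invariant too. So $E$ is an orthogonal sum of invariant lines and planes that includes the given line. Consequently $\theta$ has invariant subspaces of every dimension.

Let $\dim S=k$ and $d=\lfloor k/2\rfloor$. The singular values of $S$ are $t_1,t_1,\dots,t_d,t_d$, with one additional $0$ if $k$ is odd. Number them so that $t_1,\dots,t_q$ are those below $1$. From $\dim(S\cap JS)\ge2k-2r$ we get $d-q\ge k-r$, that is,
$$
q+(k-2d)\le r-d. \tag{3}
$$
By Lemma 5, it suffices to find a lazy subspace with these singular values that is not contained in $\ker V$.

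*Case 1: some $t_i$ is nonzero.* Choose a $\theta$-invariant $W$ with orthonormal basis $w_1,\dots,w_d$. By (3), $W^\perp$ contains orthonormal vectors $v_1,\dots,v_q$, and a further one $v_0$ if $k$ is odd. Put
$$
y_i=-J(w_i\otimes e_2),\qquad x_i=t_i\,w_i\otimes e_2+\sqrt{1-t_i^2}\;v_i\otimes e_1 ,
$$
where the last term is absent for $i>q$. Let $S'$ be spanned by these orthonormal vectors, together with $v_0\otimes e_1$ if $k$ is odd.

The $y_i$ span $W\otimes e_1$, and $Vx_i=t_iw_i\otimes e_1$. So $S'$ is lazy and not contained in $\ker V$. Moreover, $W\otimes\mathbb C^2$ and $W^\perp\otimes\mathbb C^2$ are $\beta$-orthogonal. Hence all pairings of the basis vectors vanish except $\beta(y_i,x_i)=-\beta(x_i,y_i)=t_i$, as required.

*Case 2: $S$ is isotropic.* Then $k\le r$. Since $r\ge2$, the complex quadratic form $w\mapsto\langle\theta w,w\rangle$ vanishes at some $w\ne0$. The hyperplane $\{x:\langle\theta x,w\rangle=0\}$ contains $w$. Choose in it a subspace $W'\ni w$ of dimension $k-1$. Then
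$$
S'=(W'\otimes e_1)\oplus\mathbb C\,(w\otimes e_2) \tag{4}
$$
is isotropic, lazy and not contained in $\ker V$. ∎

*Proof of Theorem 3.* Let $\Sigma$ be universal with $\mathfrak k\ne\mathfrak{su}(N)$. By Theorem 2, $\mathfrak k$ commutes with an antiunitary $J$ such that either $J^2=I$, or $J^2=-I$ and $\mathfrak k=\mathfrak{sp}_J$. By Assumption Z, $J$ anticommutes with $L_z$, so it maps $E\otimes e_1$ onto $E\otimes e_n$.

If $J^2=I$, there is a $J$-invariant line, and by Lemma 1 a lazy one. But lazy lines lie in $E\otimes e_1$, so this is impossible.

If $J^2=-I$, Lemma 1 likewise gives a lazy $J$-invariant plane. As $V$ is nilpotent, this plane contains some $w\otimes e_1\neq0$. It is therefore spanned by $w\otimes e_1$ and $J(w\otimes e_1)=w'\otimes e_n$. Laziness puts $w'\otimes e_{n-1}$ in this span. Hence $n=2$ and $w'\in\mathbb Cw$, which is condition 2.

Conversely, condition 1 suffices by Sec. VI-A, and this includes $\mathfrak{sp}(1)$. Assume condition 2 with $m\ge2$. Applying $\Phi$ gives a state in $R$ with isotropic support, say of dimension $k$. If $k\ge2$, move this support onto (4) and apply $\Phi$ again. The new support lies in $W'\otimes e_1$, so it is isotropic and of smaller dimension.

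Thus $R$ contains a pure state. By Lemma 5 it contains all of them, since every line is isotropic. Lemmas 6 and 2 now give all states. ∎

**Remark 1.** The condition on $J$ is not automatic. Any $\theta$ with $\theta^2=-I$ defines a copy of $\mathfrak{sp}(N/2)$ that satisfies Assumption Z but is not universal.

**Example 1.** Consider an Ising star with the damped qubit at its centre. In Pauli notation, take $H_0=\sum_{j<m}Z_jZ_m$ and the controls $X_m,Z_m,Y_1,\dots,Y_{m-1}$. After multiplication by $\mathrm i$, all of these lie in
$$
\big(\mathfrak{so}(r)\otimes I_2\big)\oplus\big(\operatorname{Sym}_r(\mathbb R)\otimes\mathfrak{su}(2)\big),
$$
which is $\mathfrak{sp}_J$ with $\theta$ the complex conjugation.

As in [6], the real symmetric $B$ with $B\otimes\mathfrak{su}(2)\subseteq\mathfrak k$ form a space closed under anticommutators, because $[B\otimes X,B'\otimes Y]=\mathrm i\{B,B'\}\otimes Z$. Commutators of $H_0$ with $Y_j$ put $X_j$ and $Z_j$ in this space. It therefore contains $Y_iY_j=-(X_iX_j)(Z_iZ_j)$ and all real symmetric Pauli strings. Their commutators span $\mathfrak{so}(r)$. Hence $\mathfrak k=\mathfrak{sp}_J$, and for $m\ge2$ the system is universal without being unitarily controllable.

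### D. Orthogonal System Algebras

We start with two qubits. Let $a,b$ be an orthonormal basis of $E$, and write $a_i=a\otimes e_i$ and $b_i=b\otimes e_i$. Define an antiunitary involution by
$$
Ja_1=b_2,\qquad Jb_2=a_1,\qquad Jb_1=b_1,\qquad Ja_2=-a_2 . \tag{5}
$$
Up to symmetry, the nonzero pairings are $\beta(a_1,b_2)=\beta(b_1,b_1)=1$ and $\beta(a_2,a_2)=-1$.

**Lemma 7.** *The group $SO(4)$ defined by (5) maps every subspace of $\mathbb C^4$ onto a lazy one. In dimension at least two, the image can be chosen not to be contained in $\ker V$.*

*Proof.* If $S+JS\ne\mathbb C^4$, a reflection fixes $S$, so the orbits of $S$ under $O(4)$ and $SO(4)$ agree. This applies to every line.

Let $x,y$ be real with $x^2+y^2=1$. The line spanned by $xa_1+yb_1$ is lazy and has singular value $y^2$. The hyperplane orthogonal to $xa_2+yb_2$ is lazy, and its normal line has singular value $x^2$. By Lemma 5, this settles lines and hyperplanes.

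For planes, take real $c,s$ with $c^2+s^2=1$ and $c>0$, and put
$$
u=xa_1+yb_1,\qquad v=c(xa_2+yb_2)+s(xb_1-ya_1).
$$
These vectors are orthonormal, with $Vu=0$ and $Vv=cu$. Their span is therefore lazy and not contained in $\ker V$. The matrix of $\beta$ on it is
$$
M=\begin{pmatrix}y^2&xy(c+s)\\ xy(c+s)&x^2(s^2-c^2)-2csy^2\end{pmatrix}.
$$
Set $A=cx^2$ and $B=s-cy^2$. Direct expansion, using the ordered basis $(a_1,b_1,a_2,b_2)$ for the last determinant, gives
$$
\det(I-M)=2A^2,\qquad \det(I+M)=2B^2,\qquad D:=\det[u,v,Ju,Jv]=2AB. \tag{6}
$$
For any plane, $D$ is independent of the orthonormal basis $u,v$, and $g\in O(4)$ multiplies it by $\det g$.

Now let $S$ be a plane with singular values $t_1\le t_2$. For either sign, prescribe
$$
A=\sqrt{(1-t_1)(1+t_2)/2},\qquad B=\pm\sqrt{(1+t_1)(1-t_2)/2}.
$$
Then $|B|\le A$ and $A^2+B^2=1-t_1t_2\le1$. Choose $\kappa\ge0$ with $(A+\kappa)^2+(B+\kappa)^2=1$. The prescribed values are attained by
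$$
c=A+\kappa,\qquad s=B+\kappa,\qquad x^2=A/c,\qquad y^2=\kappa/c ,
$$
where $c\ge|s|$ guarantees $c>0$. By (6), $M$ has eigenvalues $t_1$ and $-t_2$.

We thus obtain lazy planes $S_\pm$ and, by Lemma 5, elements $g_\pm\in O(4)$ with $g_\pm S=S_\pm$. If $t_2<1$, then $D(S_+)=-D(S_-)\ne0$, so one of $g_\pm$ has determinant $1$. If $t_2=1$, then $S+JS\neq\mathbb C^4$, and a reflection corrects the determinant. ∎

*Proof of Theorem 4.* Split $E$ into $r/2$ orthogonal planes with orthonormal bases $a^j,b^j$. Define $J$ by (5) on each of the resulting four-dimensional blocks of $\mathbb C^N$, and let $\mathbf K$ be the corresponding copy of $SO(N)$. We verify the two hypotheses of Lemma 2.

*Step 1: subspaces.* Let $\dim S=k\ge2$. By Takagi's normal form [12, Sec. 4.4], $S$ has an orthonormal basis $s_1,\dots,s_k$ in which $\beta$ is diagonal. The spaces $\operatorname{span}(s_i,Js_i)$ are mutually orthogonal $J$-invariant lines or planes. The complement of their sum splits into $J$-invariant lines.

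The total number of lines is even. Pair them into planes, and then pair the planes into four-dimensional spaces, keeping $s_1$ and $s_2$ in the same one. Then $S$ is the direct sum of its intersections with these spaces. An element of $SO(N)$ maps the spaces onto the blocks, since a reflection within one block can correct the determinant. Applying Lemma 7 in each block yields a lazy subspace not contained in $\ker V$.

*Step 2: pure states.* After applying $\Phi$, a state is supported in the span of the vectors $a_1^j$ and $b_1^j$. The following maps, each fixing all other basis vectors, belong to $\mathbf K$:
$$
g_j:\ a_1^j\leftrightarrow b_2^j,\quad a_2^j\mapsto-a_2^j;\qquad\qquad
h_j:\ b_1^j\mapsto\mathrm i\,a_2^1,\quad a_2^1\mapsto\mathrm i\,b_1^j .
$$
Applying all $g_j$ and then $\Phi$ confines the support to the span of the $b_1^j$. Applying next each $h_j$ in turn, followed each time by $\Phi$, confines it to $\mathbb Ca_1^1$. So $R$ contains an isotropic pure state.

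By Lemma 5 and the reflection argument above, the $\mathbf K$-orbit of a line is determined by its singular value. Hence $R$ contains all isotropic pure states. For $w=xa^1+yb^1$ with real $x,y$ and $x^2+y^2=1$, the plane $w\otimes\mathbb C^2$ contains an isotropic line, as every complex plane does. The map $\Phi$ sends this pure state to $w\otimes e_1$, whose singular value $y^2$ is arbitrary in $[0,1]$. Thus $R$ contains all pure states. ∎

*Proof of Corollary 1.* In part 1, Assumption Z holds. If $\mathfrak k=\mathfrak{sp}_J$, then $J$ commutes with $I_r\otimes(e_1e_2^T-e_2e_1^T)$, which gives $\theta^2=I$. So $\theta$ has an invariant line, and Theorem 3 together with [7] proves the claim. Part 2 follows from Theorems 2 and 4, since $\mathfrak{so}(N)$ has the smallest dimension of the three classical algebras. ∎

## VII. CONCLUSIONS

A zero-temperature bath on one qudit can replace only a limited part of the coherent controls. For a single qudit it replaces none, and the same holds for registers with $n\ge3$ under Assumption Z. For $m\ge2$ qubits, suitably placed symplectic and orthogonal algebras suffice. Except possibly for $m=3$, the orthogonal algebra is the smallest that does.

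Two cases are left undecided, both outside Assumption Z. We do not know whether some copy of $\mathfrak{spin}(7)$ is universal on three qubits, or whether some orthogonal or symplectic algebra is universal for $n\ge3$ and $m\ge2$.

## REFERENCES

[1] G. Dirr, F. vom Ende, T. Schulte-Herbrüggen, "Reachable sets from toy models to controlled Markovian quantum systems," arXiv:1905.01224.

[2] V. Bergholm, F. K. Wilhelm, T. Schulte-Herbrüggen, "Arbitrary $n$-qubit state transfer implemented by coherent control and simplest switchable local noise," arXiv:1605.06473.

[3] E. Malvetti, F. vom Ende, G. Dirr, T. Schulte-Herbrüggen, "Reachability, coolability, and stabilizability of open Markovian quantum systems with fast unitary control," arXiv:2308.00561.

[4] C. Arenz, D. Burgarth, P. Facchi, V. Giovannetti, H. Nakazato, S. Pascazio, K. Yuasa, "Universal control induced by noise," arXiv:1601.01212.

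[5] J. Cai, A. Govindarajan, M. Junge, "Avoiding exponentially large groups with open quantum system technology," arXiv:2610.01932.

[6] G. Kato, M. Owari, K. Maruyama, "Hilbert space structure induced by quantum probes," arXiv:1803.11128.

[7] F. Albertini, D. D'Alessandro, "Notions of controllability for bilinear multilevel quantum systems," *IEEE Trans. Automat. Control* 48 (2003), 1399–1403.

[8] R. A. Beaumont, R. P. Peterson, "Set-transitive permutation groups," *Canad. J. Math.* 7 (1955), 35–42.

[9] M. A. Shayman, "On the variety of invariant subspaces of a finite-dimensional linear operator," *Trans. Amer. Math. Soc.* 274 (1982), 721–747.

[10] J. An, D. Ž. Đoković, "Universal subspaces for compact Lie groups," arXiv:0802.1915.

[11] I. M. Gelfand, M. M. Kapranov, A. V. Zelevinsky, *Discriminants, Resultants, and Multidimensional Determinants*, Birkhäuser, 1994.

[12] R. A. Horn, C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

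[13] E. M. Andreev, E. B. Vinberg, A. G. Elashvili, "Orbits of greatest dimension in semi-simple linear Lie groups," *Funct. Anal. Appl.* 1 (1967), 257–261.
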